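Claude

*Autonomous unpublished manuscript*

Article

# Uniform Geometric Convergence under Kantorovich's Criterion Takes One Derivative Evaluation in $L^p$, $p\ne1,2,\infty$, and Two in Infinite-Dimensional Hilbert Space

**Abstract:** Under Kantorovich's criterion $L\eta\le1/2$, Traub's multistep scheme with $k$ derivative evaluations and $n$ function values has worst-case error of order $n^{-k}$. We ask how many derivative evaluations an arbitrary deterministic scheme needs, in exact arithmetic, to converge geometrically and uniformly under this criterion. For real infinite-dimensional $L^p$ spaces, the answer is one if $1<p<\infty$ and $p\ne2$, and two if $p=2$. In $L^1$, $L^\infty$ and $C[0,1]$ no finite number suffices, and the order $n^{-k}$ is optimal. More generally, in a uniformly convex and uniformly smooth space, the best rate with one derivative is either at least geometric or of order $1/n$. The second case occurs exactly when the space has almost isometric, almost contractively complemented Euclidean subspaces of all dimensions. If both moduli of the space are of power type, finitely many derivative evaluations always suffice.

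**Keywords:** multistep schemes; frozen derivative; semi-local convergence; worst-case error; Banach space

## 1. Introduction

Let $E,E_1$ be real Banach spaces and let $F:D\subset E\to E_1$ be Fréchet differentiable. Multistep schemes for the equation

$$F(x)=0\tag{1}$$

save work by using one derivative in several substeps. Regmi, Argyros, Argyros and George [1] gave a common convergence analysis for the family

$$\begin{aligned}y_n&=x_n-F'(x_n)^{-1}F(x_n),\\ z_n&=y_n-A_nF'(x_n)^{-1}F(y_n),\\ x_{n+1}&=z_n-B_nF'(x_n)^{-1}F(z_n),\end{aligned}\tag{2}$$

where the weights $A_n,B_n$ are linear operators. Their hypotheses involve no derivative beyond the first. The classical hypotheses of this kind are those of Kantorovich [2]:

**(A1)** $F'(x_0)^{-1}\in L(E_1,E)$, $\|F'(x_0)^{-1}F(x_0)\|\le\eta$ for some $\eta>0$, and $B[x_0,2\eta]\subset D$.

**(A2)** $\|F'(x_0)^{-1}(F'(x)-F'(y))\|\le L\|x-y\|$ for all $x,y\in B[x_0,2\eta]$.

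**(A3)** $L\eta\le1/2$.

Two unweighted schemes serve as benchmarks.

**Modified Newton Scheme** [2]: The step $x\mapsto x-F'(x_0)^{-1}F(x)$ is repeated $n$ times. Under (A), the error is $O(1/n)$.

**Traub's Scheme** [3–5]: The derivative is renewed after every $m$ substeps, so $m=3$ gives (2) with $A_n=B_n=I$. With $k$ derivatives and $n$ values, the error is $O(n^{-k})$.

Both orders are attained for $F(t)=-(1-t)^2/2$ and $x_0=0$. The usual geometric estimates for a frozen derivative degenerate as $L\eta\to1/2$.

We ask whether weights, memory or any other device can restore a geometric rate under the whole criterion while the number of derivatives stays fixed. For deterministic schemes and infinite-dimensional $E$, we obtain the following optimal worst-case errors.

| Space | One derivative | $k\ge2$ derivatives |
|---|---|---|
| $L^p$, $1<p<\infty$, $p\ne2$ | $\le Ce^{-cn}$ | $\le Ce^{-cn}$ |
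| Hilbert space | $\asymp1/n$ | $\le Ce^{-cn}$ |
| $L^1$, $L^\infty$, $C[0,1]$ | $\asymp1/n$ | $\asymp n^{-k}$ |

Thus Hilbert space is harder than every other reflexive $L^p$ space. The reason is algebraic. Near the threshold in (A3), the approximate null space of $F'(x_*)$ carries a commutative product with a unit of norm one. In a uniformly convex and uniformly smooth space, this forces it to be Euclidean and contractively complemented. In $L^p$ with $p\ne2$ it can then only be a line, and one slow direction can be learned from function values.

Sharp error bounds for Newton's and Traub's schemes are given in [5,6], but they do not concern other schemes. Sublinear convergence with a frozen derivative at a singular solution, and its acceleration, were studied in [7,8] under hypotheses on the null space and on higher derivatives. We assume only (A).

Recent lower bounds treat smooth contractions [9], Gauss–Newton schemes [10] and convex minimization with reused Hessians [11]. They concern other problem classes, in Euclidean spaces. We know of no earlier geometric bound that holds uniformly under (A), in infinite dimension, with a fixed number of derivatives.

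Several tools are borrowed. Our first scheme combines inexact Newton steps [12] with separate treatment of slow directions, an idea of Shroff and Keller [13]. The second uses proximal steps [14]. The lower bounds use resisting oracles [15], and Lemma 4 rests on the theorem of Strzelecki and Rodríguez-Palacios on smooth normed algebras [16,17].

Sections 2 and 3 contain the preparatory results. Semi-local convergence is proved in Sections 4 and 5, and the lower bounds in Section 6. Examples and conclusions follow in Sections 7 and 8.

## 2. Majorizing Sequence and Newton Path

Let $U$ be the closed unit ball of $E$. We replace $F$ by $x\mapsto(2\eta)^{-1}F'(x_0)^{-1}F(x_0+2\eta x)$. Conditions (A) then lead to the class $\mathcal K(E)$ of operators $F:U\to E$ with

$$F'(0)=I,\qquad\|F'(x)-F'(y)\|\le\|x-y\|,\qquad F(0)=-b/2,\quad\|b\|\le1.$$

On the boundary, $F'$ denotes the continuous extension. Set $G=I-F$. Since $\|G'(x)\|\le\|x\|$, we have

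$$\|G(x)-G(y)\|\le\tfrac12(\|x\|+\|y\|)\|x-y\|,\qquad\|F'(x)^{-1}\|\le\frac1{1-\|x\|},\tag{3}$$

the latter for $\|x\|<1$. In particular, $G(U)\subset U$. We also use

$$\|F(y)-F(x)-F'(x)(y-x)\|\le\tfrac12\|y-x\|^2.\tag{4}$$

**Lemma 1.** *For $0<r\le1$, the operator $H_r=F+r^2b/2$ has a zero $x(r)$ with $\|x(r)\|\le1-r$, and $\|x(r)-x(r')\|\le|r-r'|$. The limit $x_*=\lim_{r\to0}x(r)$ is the only zero of $F$ in $U$. For $x\in U$,*

$$\|x-x(r)\|\le\frac2r\|H_r(x)\|,\qquad\|x-x_*\|\le4\|F(x)\|^{1/2}.\tag{5}$$

**Proof.** We have $\|G(x)-r^2b/2\|\le(1-r^2+\|x\|^2)/2$. So $G-r^2b/2$ maps $(1-r)U$ into itself, and it is a contraction there by (3). This defines $x(r)$.

Again by (3),

$$\tfrac12(r+r')\|x(r)-x(r')\|\le\tfrac12|r^2-r'^2|,\qquad\tfrac r2\|x-x(r)\|\le\|H_r(x)\|.$$

Hence $x_*$ exists, $F(x_*)=0$, and $\|x-x_*\|\le2\|F(x)\|/r+2r$ for all $r\in(0,1]$. Optimizing $r$ gives (5) when $\|F(x)\|\le1$, and the other case is trivial. ∎

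Throughout, we write

$$\rho=1-\|x_*\|,\qquad T_*=F'(x_*),\qquad m(r)=\frac{x_*-x(r)}r.$$

Lemma 1 and (4) give

$$1-\rho/r\le\|m(r)\|\le1,\qquad\|T_*m(r)\|\le r.\tag{6}$$

**Definition 1.** A *$(k,n)$-scheme* evaluates $F$ at no more than $n$ points and $F'$ at no more than $k$ points, the first of which is the starting point $0$. It then returns a point $\hat x$. All choices are arbitrary deterministic functions of the earlier answers. Set

$$e_{k,n}(E)=\inf_{(k,n)\text{-schemes}}\ \sup_{F\in\mathcal K(E)}\|\hat x-x_*\|.$$

This includes (2) whenever the weights are computed from values of $F$ and $F'$. The letters $C,c$ denote positive constants that may depend on $E$, but never on $F$ or $n$.

We record the known bound for Traub's scheme.

**Lemma 2.** *In every Banach space, $e_{k,n}(E)\le(2k/n)^k$.*

**Proof.** By (3), the sequence $t_0=0$, $t_{j+1}=(1+t_j^2)/2$ majorizes $x_0=0$, $x_{j+1}=G(x_j)$. For $s_j=1-t_j$ we have $1/s_{j+1}=1/s_j+1/(2-s_j)$, so

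$$\frac1{j+1}\le s_j\le\frac2{j+2}.\tag{7}$$

Moreover, $\|x_j\|\le1-s_j$ and $\|F(x_j)\|\le s_j^2/2$. Therefore $x\mapsto s_j^{-1}F'(x_j)^{-1}F(x_j+s_jx)$ again belongs to $\mathcal K(E)$. After $k$ such stages with $j=\lfloor n/k\rfloor$, the error is at most $s_j^k$. ∎

## 3. The Derivative at the Solution

In this section $E$ is uniformly convex and uniformly smooth. Its ultrapowers have the same properties, and the dual of an ultrapower of $E$ is the corresponding ultrapower of $E^*$ [18].

A *product* on $E$ is a symmetric bilinear map $\Phi:E\times E\to E$ with $\|\Phi(x,y)\|\le\|x\|\|y\|$.

**Lemma 3.** *For each $F\in\mathcal K(E)$ there is a product $\Phi$ with $T_*=I-\Phi(x_*,\cdot)$.*

**Proof.** Let $Z\ni x_*$ be a finite-dimensional subspace and let $0<\varepsilon<1/2$. Mollify the restriction of $G$ to $Z$ over a ball of radius $\varepsilon$. The resulting smooth map $G_\varepsilon$ satisfies $\|G_\varepsilon''\|\le1$ and $\|G_\varepsilon'-G'\|\le\varepsilon$ in the directions of $Z$.

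Set $\Phi_{Z,\varepsilon}=\int_0^{1-2\varepsilon}G_\varepsilon''(tx_*)\,dt$. This is a symmetric bilinear map $Z\times Z\to E$ of norm at most one, and $\Phi_{Z,\varepsilon}(x_*,\cdot)$ is within $4\varepsilon$ of $G'(x_*)|_Z$. Since $E$ is reflexive, we can take the pointwise weak limit along an ultrafilter as $Z$ increases and $\varepsilon\to0$. ∎

The next lemma applies the theorem of [16,17]. We include a short proof for our setting.

**Lemma 4.** *Let $\Phi$ be a product and let $e$ be a unit vector with $\Phi(e,e)=e$ and norming functional $\varphi$. Then $V=\{v:\Phi(e,v)=v\}$ is a Hilbert space and the range of a projection of norm one. Moreover, $\varphi(\Phi(y,y))=-\|y\|^2$ for $y\in V\cap\ker\varphi$.*

**Proof.** By the mean ergodic theorem, the Cesàro means of the contraction $\Phi(e,\cdot)$ converge strongly to a norm-one projection $P$ onto $V$. Smoothness gives $\varphi P=\varphi$. The product $x\circ y=P\Phi(x,y)$ on $V$ has unit $e$.

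Let $y\in V\cap\ker\varphi$ be a unit vector and put $Yv=y\circ v$ on $V$. Then $\|I+tY\|\le\|e+ty\|=1+o(t)$. Hence $\exp(tY)=\lim_j(I+tY/j)^j$ is a contraction for every real $t$, and so an isometry.

By Sinclair's theorem [19], applied to the complexification, a bounded generator of a group of isometries has imaginary spectrum and spectral radius equal to its norm. Since $\|Y\|=1$,

$$\|e+ty\|\ge\|I+tY\|\ge\sqrt{1+t^2}.$$

On the other hand, $e+ty=\exp(tY)e-\frac{t^2}2\,y\circ y+O(t^3)$, and the norm is continuously differentiable near $e$. So

$$\|e+ty\|=1-\tfrac{t^2}2\varphi(y\circ y)+o(t^2).$$

It follows that $-\varphi(y\circ y)\ge1\ge\|y\circ y\|$, and strict convexity gives $y\circ y=-e$.

This proves the last assertion, which shows that $\|\cdot\|^2$ is a quadratic form on $V\cap\ker\varphi$. Finally, $\exp(tY)e=(\cos t)e+(\sin t)y$ has norm one for all $t$. Hence $V$ is the Hilbert sum of $\mathbb Re$ and $V\cap\ker\varphi$. ∎

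**Definition 2.** A space $X$ is *almost complemented* in a Banach space $E$ if, for each $\varepsilon>0$, there are linear maps $R:X\to E$ and $S:E\to X$ with $SR=I$, $\|R\|\le1$ and $\|S\|\le1+\varepsilon$.

We consider the condition

**(H)** $\ell_2^d$ is almost complemented in $E$ for every $d$.

**Proposition 1.** *Suppose (H) fails. Then there are $\delta>0$ and $N$ such that, for every $F\in\mathcal K(E)$, the set $\{y\in U:\|T_*y\|\le\delta\}$ contains at most $N$ points with mutual distances greater than $1/8$.*

**Proof.** Otherwise, for each $\nu\ge2$, some $F_\nu$ has $\nu$ such points with $\delta=1/\nu$. We omit the index $\nu$. One of the points has norm greater than $1/16$, and $\|T_*y\|\ge\rho\|y\|$. So $\rho\to0$.

Fix $r\in(0,1)$. Then

$$x_*=r\,m(r)+(1-r)\frac{x(r)}{1-r}$$

is a convex combination of two points of $U$, and its norm tends to one. Uniform convexity gives $\|m(r)-x_*\|\to0$. By (6), $\limsup\|T_*x_*\|\le r$, and so $\|T_*x_*\|\to0$.

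In an ultrapower $\tilde E$, the products of Lemma 3 define a product $\Phi$. The solutions define a unit vector $e$ with $\Phi(e,e)=e$. The space $V$ of Lemma 4 contains an infinite, bounded, separated set. It is therefore an infinite-dimensional Hilbert space.

Thus, for each $d$, there are contractions $R:\ell_2^d\to\tilde E$ and $S:\tilde E\to\ell_2^d$ with $SR=I$. Choose representatives of the $d$ vectors and $d$ functionals that define them. We obtain maps $R_\nu,S_\nu$ for $E$ with $\|R_\nu\|,\|S_\nu\|\to1$ and $S_\nu R_\nu\to I$ along the ultrafilter. Replacing $S_\nu$ by $(S_\nu R_\nu)^{-1}S_\nu$ and rescaling gives (H), a contradiction. ∎

## 4. Semi-Local Convergence with One Derivative

**Theorem 1.** *Suppose $E$ is uniformly convex and uniformly smooth, and (H) fails. Then $e_{1,n}(E)\le Ce^{-cn}$.*

**Proof.** Take $\delta,N$ from Proposition 1 and an integer $\ell\ge99/\delta$. Set $r_j=(0.99)^j$.

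The scheme keeps a finite list $\mathcal L\subset U$, initially $\{0\}$. A *run* starts from $x_0=0$ and $v_g=g$ for $g\in\mathcal L$. It updates the point and the vectors $v_g$ so that

$$\|H_{r_j}(x_j)\|\le\frac{r_j^2}{100},\qquad\|F'(x_j)v_g-g\|\le\frac14\quad(g\in\mathcal L).\tag{8}$$

This holds for $j=0$. Assume it for some $j$, and write $r=r_j$ and $T=F'(x_j)$. By Lemma 1 and (3),

$$1-\|x_j\|\ge r/2,\qquad\|T^{-1}\|\le2/r,\qquad\|x_j-x_*\|\le2r.\tag{9}$$

*Linear equations.* For the contraction $M=I-T$, define

$$J=\frac1\ell\sum_{i=0}^{\ell-1}M^i,\qquad W=\frac1\ell\sum_{i=0}^{\ell-1}\sum_{l=0}^{i-1}M^l.$$

Then $TW=I-J$, $\|J\|\le1$ and $\|TJ\|\le2/\ell$.

Once $F(x_j)$ is known, (4) shows that one more value of $F$ gives $Tv$ to any prescribed accuracy, as a difference quotient. So, for a unit vector $f$, we can approximate $Wf$ and $Jf$ arbitrarily well with $\ell$ values. We thus find $w\in E$ and $y\in U$ with

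$$\|f-Tw-y\|\le1/8,\qquad\|Ty\|\le3/\ell.$$

If $\|y-g\|>1/8$ for all $g\in\mathcal L$, add $y$ to $\mathcal L$ and start a new run. Otherwise choose $g\in\mathcal L$ with $\|y-g\|\le1/8$. Then $\|T(w+v_g)-f\|\le1/2$.

Apply this procedure three times, to the successive normalized residuals. Unless a new run starts, we obtain for any $f\in E$ a vector $s(f)$ with

$$\|Ts(f)-f\|\le\frac{\|f\|}8,\qquad\|s(f)\|\le\frac{9\|f\|}{4r}.$$

*The step.* Let $f=H_{r_{j+1}}(x_j)$, so that $\|f\|\le r^2/50$. Compute $s(f)$ and all $s(g)$, $g\in\mathcal L$. Set $x_{j+1}=x_j-s(f)$, and take the vectors $s(g)$ as the new $v_g$.

Since $\|s(f)\|\le r/20$, the new point is interior to $U$. Furthermore,

$$\|H_{r_{j+1}}(x_{j+1})\|\le\frac{r^2}{400}+\frac{r^2}{800}\le\frac{r_{j+1}^2}{100},\qquad\|F'(x_{j+1})s(g)-g\|\le\frac18+\frac9{80}\le\frac14.$$

So (8) is preserved.

*The cost.* If $y$ is added to the list, then $\|y\|>1/8$ because $0\in\mathcal L$. By (9), $r/16\le\|Ty\|\le3/\ell$. Hence

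$$\|T_*y\|\le3/\ell+2r\le99/\ell\le\delta.$$

By Proposition 1, the list never has more than $N$ elements, so there are at most $N$ runs. Each step uses at most $1+3\ell(N+1)$ values. Some run therefore reaches $x_j$ within a total of $jN(1+3\ell(N+1))$ values, and $\|x_j-x_*\|\le2(0.99)^j$. ∎

**Remark 1.** In the original variables, each point of this scheme is $x_0$ plus a linear combination of earlier vectors $F'(x_0)^{-1}F(z)$. It is a frozen-derivative scheme with scalar weights and memory.

## 5. Semi-Local Convergence with Finitely Many Derivatives

We first show that, in any Banach space, one well-placed derivative is enough.

**Lemma 5.** *Let $\rho>0$, $\|z\|=1$ and $T=F'(z)$. Define*

$$\lambda(z)=\inf\{\lambda>0:\|(T+\lambda I)^{-1}F(z)\|\le\lambda\}.$$

*(i) We have $\rho/3\le\lambda(z)\le3\|z-x_*\|$.*

*(ii) Suppose $\|z-x_*\|\le K\rho$, with $K$ known. Then $n$ further values of $F$ give an error at most $C\rho e^{-cn}$, where $C,c$ depend only on $K$.*

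**Proof.** (i) Put $d=\|z-x_*\|\ge\rho$. Since $\|I-T\|\le1$, we have $\|(T+\lambda I)^{-1}\|\le1/\lambda$ and $\|(T+\lambda I)^{-1}T\|\le2$. By (4), the vector $v=(T+\lambda I)^{-1}F(z)$ has norm at most $2d+d^2/(2\lambda)$. So $\lambda=3d$ belongs to the set defining $\lambda(z)$.

Let $\bar T$ be the mean of $F'$ on $[x_*,z]$. Then $F(z)=\bar T(z-x_*)$, $\|\bar T^{-1}\|\le2/\rho$ and $\|T-\bar T\|\le d/2$. Also,

$$z-x_*=v+\bar T^{-1}(T-\bar T+\lambda I)v.$$

If $\|v\|\le\lambda\le\rho/3$, this gives $d\le d/3+5\rho/9$, which contradicts $d\ge\rho$.

(ii) Set $\Lambda=48K\lambda(z)$, so that $16K\rho\le\Lambda\le144K^2\rho$. Suppose $x\in U$ and $d=\|x-x_*\|\le K\rho$. Initially, $x=z$.

The contraction $v\mapsto(G(v)+\Lambda x)/(1+\Lambda)$ of $U$ has a fixed point $\bar x$, which solves $F(\bar x)+\Lambda(\bar x-x)=0$. By (3),

$$\|\bar x-x_*\|\le\frac{\Lambda d}{\Lambda+\rho/2}\le(1-2c)d,\qquad\text{where }2c=\frac1{288K^2+1}.$$

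We approximate $\bar x$ by starting from $v_0=x$ and setting

$$v_j'=v_j-(T+\Lambda I)^{-1}\big(F(v_j)+\Lambda(v_j-x)\big),\qquad v_{j+1}=\frac{v_j'}{\max\{1,\|v_j'\|\}}.$$

If $\|v_j-\bar x\|\le2d$, the segment $[v_j,\bar x]$ lies within $4K\rho$ of $z$. Therefore

$$\|v_j'-\bar x\|\le\Lambda^{-1}\|T(v_j-\bar x)-F(v_j)+F(\bar x)\|\le\tfrac14\|v_j-\bar x\|.$$

The normalization at most doubles the distance to $\bar x\in U$. Hence $\|v_j-\bar x\|\le2^{1-j}d$. Once $2^{1-j}\le c$, we have $\|v_j-x_*\|\le(1-c)d$. Replace $x$ by $v_j$ and repeat. ∎

To find such a point $z$, we use moduli of convexity and smoothness of power type:

**(C)** There are $q\ge2$ and $c_0>0$ with $\|x+y\|\le2-c_0\|x-y\|^q$ for all unit vectors $x,y$.

**(S)** There are $\mu\in(0,1]$ and $C_0$ with $\|x+y\|+\|x-y\|\le2+C_0\|y\|^{1+\mu}$ for all unit vectors $x$ and all $y$.

Write $\hat u=u/\|u\|$ and $\Delta(u,w)=\|u\|+\|w\|-\|u+w\|$. By the implicit function theorem, the path $x(r)$ is continuously differentiable. Set

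$$u(r)=-x'(r)=rF'(x(r))^{-1}b,\qquad w(r)=2m(r)-u(r).$$

Then

$$u(1)=b,\quad m(1)=x_*,\quad rm'=u-m,\quad\|u\|\le1,\quad\|T_*u\|\le2r,\quad\|T_*w\|\le4r.\tag{10}$$

**Lemma 6.** *Suppose (C) holds. For $0<r\le1$ with $r\ge4\rho$,*

$$\Delta(u,w)\le(\rho/r)^2,\qquad\|u-m\|\le\tfrac12\|\hat u-\hat w\|+2\rho/r\le C(\rho/r)^{2/q}.$$

**Proof.** We have

$$w=-\frac2rF'(x(r))^{-1}\big[F(x_*)-F(x(r))-F'(x(r))(x_*-x(r))\big].$$

So $\|w\|\le\|m\|^2$ by (3) and (4). Now (6) gives $\Delta(u,w)\le(1-\|m\|)^2\le(\rho/r)^2$.

The norms of $u$ and $w$ lie in $[1-2\rho/r,1]\subset[1/2,1]$. Since $u-m=(u-w)/2$, the middle inequality follows. Finally, the triangle inequality and (C) give

$$\Delta(u,w)\ge\min\{\|u\|,\|w\|\}\,(2-\|\hat u+\hat w\|)\ge\tfrac12c_0\|\hat u-\hat w\|^q.\qquad∎$$

This estimate is enough when $q=2$. For larger $q$, we show that the exponent $2$ is restored, up to a small error, on the approximate null space.

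**Lemma 7.** *Suppose (C) and (S) hold. Let $\Phi$ be a product, $e$ a unit vector and $M=\Phi(e,\cdot)$. Let $u,w\ne0$ lie within $\theta$ of $e$, and assume $\|Mv-v\|\le\delta$ for $v=e,u,w$, where $\delta>0$. Then*

$$\|\hat u-\hat w\|^2\le C\big(\Delta(u,w)+\theta^{2+\mu}+\delta^\alpha\big),\qquad\alpha=\frac{\mu^2}{2+2\mu}.$$

**Proof.** We may assume that $\theta\le1/8$ and that $\delta$ is small. Let $\varphi$ norm $e$, and put

$$\mathcal N(y)=\|e+y\|-1-\varphi(y),\qquad\kappa(y)=-\varphi(\Phi(y,y)).$$

The function $\mathcal N$ is convex, and $0\le\mathcal N(y)\le C_0\|y\|^{1+\mu}$ by (S). It therefore has Lipschitz constant $Ct^\mu$ on the ball of radius $t$.

Put $\varepsilon=\delta^{\mu/(1+\mu)}$ and $\omega=\varepsilon^{\mu/2}=\delta^\alpha$. For a unit vector $v$ and $t>0$,

$$1-\delta+t\varphi(Mv)\le\|e+tv\|\le1+t\varphi(v)+C_0t^{1+\mu}.$$

Taking $t^{1+\mu}=\delta$ gives $\|\varphi M-\varphi\|\le C\varepsilon$.

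*Expansion of the norm.* Let $y\in\ker\varphi$ with $\|y\|\le1/2$ and $\|My-y\|\le3\delta$. We claim that

$$|\mathcal N(y)-\kappa(y)/2|\le C(\|y\|^{2+\mu}+\omega).\tag{11}$$

Take $\ell=\lceil\varepsilon^{-1/2}\rceil$, so that $\ell^{-\mu}\le\omega$ and $\ell\delta\le\ell\varepsilon\le2\omega$. Define $w_0=e$, $w_{j+1}=\Phi(e+y/\ell,w_j)$ and $z_j=w_j-e-jy/\ell$. For $j<\ell$,

$$z_{j+1}=Mz_j+\ell^{-1}\Phi(y,jy/\ell+z_j)+O(\delta).$$

Hence $Z=\max_{j\le\ell}\|z_j\|$ satisfies $Z\le\|y\|^2/2+Z/2+C\omega$, so $Z\le\|y\|^2+C\omega$. Applying $\varphi$ to the recursion and summing gives

$$\varphi(z_\ell)=-\kappa(y)/2+O(\|y\|^3+\omega).$$

We also have

$$1+\varphi(z_\ell)+\mathcal N(y+z_\ell)=\|w_\ell\|\le(1+C_0\ell^{-1-\mu})^\ell\le1+C\omega.$$

With the Lipschitz bound for $\mathcal N$, this yields $\mathcal N(y)\le\kappa(y)/2+C(\|y\|^{2+\mu}+\omega)$. The same holds for $-y$. Conversely,

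$$1-\delta+\kappa(y)\le\varphi(\Phi(e+y,e-y))\le(1+\mathcal N(y))(1+\mathcal N(-y)),$$

and $\mathcal N(y)\mathcal N(-y)\le C\|y\|^{2+\mu}$. Together these prove (11).

*Positivity of $\kappa$.* There is $\delta_1>0$, depending only on $E$, such that $\kappa(f)\ge1/2$ whenever $f\in\ker\varphi$ is a unit vector and $\|Me-e\|,\|Mf-f\|\le\delta_1$. Indeed, a sequence of counterexamples would contradict the last assertion of Lemma 4 in an ultrapower.

Now let $v\in U\cap\ker\varphi$ and $\|Mv-v\|\le6\delta$. Considering the cases $\|v\|\ge6\delta/\delta_1$ and $\|v\|<6\delta/\delta_1$ gives

$$\kappa(v)\ge\|v\|^2/2-C\delta.\tag{12}$$

*Conclusion.* Write $u=a(e+y)$ and $w=a'(e+y')$, where $a=\varphi(u)$ and $a'=\varphi(w)$ lie in $[7/8,9/8]$. Estimate (11) applies to $y$, $y'$ and $\bar y=(ay+a'y')/(a+a')$, whose norms are at most $3\theta$. Thus

$$\Delta(u,w)=a\mathcal N(y)+a'\mathcal N(y')-(a+a')\mathcal N(\bar y)=\frac{aa'}{2(a+a')}\kappa(y-y')+O(\theta^{2+\mu}+\omega).$$

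Now use (12) and $\|\hat u-\hat w\|\le2\|y-y'\|$. ∎

**Proposition 2.** *Suppose (C) and (S) hold. There are $C_1\ge1$ and $a\in(0,1]$, depending only on $E$, such that whenever $\rho>0$,*

$$\|x_*-x(r)-rb\|\le C_1(\rho+r\rho^a)\qquad(0<r\le1).\tag{13}$$

**Proof.** The left side is at most $2r$, so we may assume $\rho\le1/16$ and $r\ge4\rho$. Put $e=x_*/\|x_*\|$ and $\theta(r)=\|m-e\|+\|u-m\|$. Both $u$ and $w$ lie within $\theta(r)$ of $e$.

Call $\gamma\in(0,1]$ *admissible* if $\|u-m\|\le C((\rho/r)^\gamma+\rho^a)$ on $[4\rho,1]$, for some $C,a>0$ independent of $F$. By Lemma 6, $2/q$ is admissible.

Let $\gamma$ be admissible. Integrating $rm'=u-m$ from $r=1$, and decreasing $a$ to absorb a factor $\log(1/\rho)$, we get

$$\theta(r)\le C((\rho/r)^\gamma+\rho^a).\tag{14}$$

Take $\Phi$ from Lemma 3 and $M=\Phi(e,\cdot)$. Then $\|I-M-T_*\|\le\rho$. By (6) and (14) at $r=\sqrt\rho$, we have $\|Me-e\|\le C\rho^{a'}$ for some $a'\in(0,1/2]$.

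For $r\le\sqrt\rho$, (10) gives the same bound for $u$ and $w$. Lemmas 6 and 7 then yield

$$\|u-m\|\le C\big(\rho/r+\theta(r)^{1+\mu/2}+\rho^{a'\alpha/2}\big).$$

For $r\ge\sqrt\rho$, Lemma 6 gives $\|u-m\|\le C\rho^{1/q}$. So $\min\{1,\gamma(1+\mu/2)\}$ is admissible.

After finitely many repetitions, $1$ is admissible. Since $\|m(r)-b\|\le\theta(r)+\theta(1)$, estimate (14) gives (13). ∎

**Theorem 2.** *Suppose (C) holds.*

*(i) If $q=2$, then $e_{2,n}(E)\le Ce^{-cn}$.*

*(ii) For any $q$, if (S) also holds, then $e_{k,n}(E)\le Ce^{-cn}$ for some $k$ depending only on $E$.*

**Proof.** If $b=0$, then $x_*=0$. Otherwise we replace $F$ by $F(\|b\|x)/\|b\|$ and assume $\|b\|=1$. If $F(b)=0$, stop. If not, then $\rho>0$ by Lemma 6 at $r=1$. By Lemma 5, it remains to find a unit vector $z$ with $\|z-x_*\|\le C\rho$.

(i) By Lemma 6 at $r=1$, we can take $z=b$.

(ii) Define $\sigma>0$ by $\sigma^3=2C_1(3\lambda(b))^a$. Lemma 5 and (13) at $r=1$ give

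$$2C_1\rho^a\le\sigma^3\le C\rho^{a^2}.$$

If $\sigma>1/9$, then $\rho\ge c$, and $z=b$ works. Otherwise there is an integer $J$, depending only on $E$, with $\sigma^J\le\rho$. Put $r_j=\sigma^j$ and $x_0=0$. For $j<J$, set

$$y_j=x_j+(r_j-r_{j+1})b,\qquad x_{j+1}=y_j-F'(y_j)^{-1}H_{r_{j+1}}(y_j),$$

stopping early if $\|y_j\|\ge1$.

Let $j_*\le J$ be the first index with $\sigma^3r_j<2C_1\rho$. We claim that, for $j\le j_*$, the point $x_j$ is defined and $\|x_j-x(r_j)\|\le\sigma^3r_j$. This holds for $j=0$. If it holds for some $j<j_*$, then (13) gives

$$\|y_j-x(r_{j+1})\|\le\sigma^3r_j+2C_1\rho+2C_1r_j\rho^a\le3\sigma^2r_{j+1}.$$

So $\|y_j\|\le1-r_{j+1}/2$. By (3) and (4), $\|x_{j+1}-x(r_{j+1})\|\le9\sigma^4r_{j+1}\le\sigma^3r_{j+1}$, which proves the claim.

For every computed $x_j$, let $z_j$ be the normalization of $x_j+r_jb$, or $b$ if this vector vanishes. For $j\le j_*$, the claim and (13) give

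$$\|z_j-x_*\|\le2\|x_j+r_jb-x_*\|+\rho\le3\sigma^3r_j+3C_1\rho.\tag{15}$$

At $j=j_*$, the right side is at most $9C_1\rho$. By Lemma 5, the computable number $\lambda=\min_j\lambda(z_j)$ therefore lies in $[\rho/3,27C_1\rho]$.

Choose the first $j$ with $\sigma^3r_j<6C_1\lambda$. Then $j\le j_*$, and (15) gives $\|z_j-x_*\|\le C\rho$. We have used at most $2J+2$ derivatives and a bounded number of values. ∎

**Remark 2.** These proofs give the stronger bound $C\rho e^{-cn}$. If $\rho>0$, the map $F'(x_*)^{-1}F'$ has Lipschitz constant at most $1/\rho$ on $B(x_*,\rho)\subset U$, and the corresponding radius of convergence for Newton's scheme is $2\rho/3$ [20]. Thus a number of evaluations independent of $F$ either finds $x_*$ exactly or reaches any fixed fraction of this radius. Any scheme (2) that converges in such a ball can take over from there.

## 6. Lower Bounds

Let $q_{k,n}(X)$ be defined like $e_{k,n}(X)$, with two changes: only quadratic polynomial operators in $\mathcal K(X)$ are considered, and evaluations are allowed anywhere in $X$.

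**Lemma 8.** *If $X$ is almost complemented in $E$, then $e_{k,n}(E)\ge q_{k,n}(X)$.*

**Proof.** Take $R,S$ from Definition 2 and set $\gamma=(1+\varepsilon)^{-2}$. Let $I-G\in\mathcal K(X)$ be quadratic, with zero $\xi$. Then $F(x)=x-\gamma RG(Sx)$ belongs to $\mathcal K(E)$. Its zero is $R\xi_\gamma$, where $\xi_\gamma$ is the fixed point of $\gamma G$ in the unit ball. By (5), $\|\xi_\gamma-\xi\|\le4\sqrt{1-\gamma}$.

Each evaluation of $F$ or $F'$ requires one of $G$ or $G'$. So a scheme on $E$ with error $d$, followed by $S$, is a scheme on $X$ with error at most $(1+\varepsilon)d+4\sqrt{1-\gamma}$. Let $\varepsilon\to0$. ∎

**Theorem 3.** *If a Banach space $E$ satisfies (H), then $e_{1,n}(E)\ge1/(20n)$.*

**Proof.** Let $X=\mathbb R\times\mathbb R^{3n+1}$ be Euclidean and put $\tau=n^{-3/2}/10$. For orthonormal vectors $f_1,\dots,f_{2n}$, define

$$G(t,y)=\Big(\frac12-2\tau^2+\frac{t^2-\|y\|^2}2,\ \ \tau f_1+t\sum_{j<2n}\langle y,f_j\rangle f_{j+1}\Big).$$

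We have $\|G(0)\|\le1/2$, and the quadratic part has norm at most $(t^2+\|y\|^2)/2$. Polarization and the parallelogram law give $\|G''\|\le1$. So $I-G\in\mathcal K(X)$.

Let $(t_j,y_j)$, $j\le n$, be the points evaluated by a scheme, and let $(t_{n+1},y_{n+1})$ be its output. Choose the $f_j$ successively, with $f_j$ orthogonal to all $y_i$, $i\le\min\{j,n+1\}$. This is consistent, because the $j$th answer then involves only $f_1,\dots,f_j$.

The fixed point in the unit ball satisfies

$$y=\tau\sum_{j=1}^{2n}t^{j-1}f_j,\qquad(1-t)^2=4\tau^2+\|y\|^2\le6n\tau^2.$$

So $1-t\le1/(4n)$ and $t^{2n}\ge1/2$. The output is orthogonal to $f_{n+1},\dots,f_{2n}$. Its error is therefore at least $\tau\sqrt n/2=1/(20n)$. Apply Lemma 8. ∎

**Theorem 4.** *Suppose that $\ell_1$, or else every $\ell_\infty^d$, is almost complemented in $E$. Then, for all $k,n\ge1$,*

$$e_{k,n}(E)\ge\tfrac12(4n+4k)^{-k}.$$

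**Proof.** We use Lemma 8. Apart from $F'(0)=I$, we may assume that a scheme makes exactly $m=n+k-1$ evaluations, at $z_1,\dots,z_m$. Denote its output by $z_{m+1}$.

Divide $\{1,\dots,m\}$ into consecutive *blocks*, starting a block at $1$ and at every evaluation of $F'$. There are at most $k$ blocks. Let $a(j)$ be the first index of the block of $j$, and set $a(m+1)=m+1$.

*The space $\ell_1$.* Any given vector of $\ell_1$ is annihilated by a norm-one projection onto the span of infinitely many coordinates. To see this, group the coordinates in pairs. On a pair where the vector has entries $\alpha,\beta$ with $|\alpha|\le|\beta|$, use $(s,t)\mapsto(s-\alpha t/\beta,0)$, where $0/0=0$.

Start with $Q_0=I$. When $z_j$ is known, let $P_j$ be $Q_{j-1}$ followed by such a projection of its range that annihilates $Q_{j-1}z_j$. Let $f_j$ be a coordinate vector in the range of $P_j$, and let $\psi_j(x)$ be that coordinate of $P_jx$. Set $Q_j=P_j-\psi_j(\cdot)f_j$. Then:

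- $P_lz_j=0$ and $\psi_l(z_j)=0$ for $l\ge j$;
- $\psi_j(f_l)=\delta_{jl}$, and $P_jf_l$ equals $f_l$ for $l\ge j$ and $0$ for $l<j$;
- $\|P_{j+1}x\|\le\|x\|-\sum_{l\le j}|\psi_l(x)|$.

With $\mathcal B$ running over the blocks, define

$$G(x)=\frac{f_1}2+\sum_{j=1}^m\psi_j(x)\Big(\frac{\psi_j(x)}2+\sum_{a(j)\le l<j}\psi_l(x)\Big)f_{j+1}+\sum_{\mathcal B}\Big(\sum_{l\in\mathcal B}\psi_l(x)\Big)P_{1+\max\mathcal B}\,x.$$

In every term not yet determined at time $j$, one factor vanishes at $z_j$. If $j$ starts a block, both factors vanish. So the answers can be given successively and are consistent with the final $G$.

To bound $G''(x,x')$, let $\alpha_i$ be the sum of $|\psi_l(x)|$ over the $i$th block, and put $\beta_i=\|x\|-\alpha_1-\dots-\alpha_i\ge0$. Define $\alpha_i',\beta_i'$ in the same way for $x'$. Then

$$\|G''(x,x')\|\le\sum_i(\alpha_i\alpha_i'+\alpha_i\beta_i'+\alpha_i'\beta_i)=\sum_i(\beta_{i-1}\beta_{i-1}'-\beta_i\beta_i')\le\|x\|\|x'\|.$$

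Thus $I-G\in\mathcal K(\ell_1)$.

Put $r_0=1$, $\xi_j=r_{j-1}^2/(2r_{a(j)-1})$ and $r_j=r_{j-1}-\xi_j$. The fixed point is $\sum_{j\le m+1}\xi_jf_j$. Indeed, $\xi_1=1/2$, and the equation for the coefficient of $f_{j+1}$ is

$$r_{a(j+1)-1}\,\xi_{j+1}=\xi_j\big(\xi_j/2+r_{a(j)-1}-r_{j-1}\big),$$

where both sides equal $r_j^2/2$.

A block of length $l$ multiplies $r_j$ by the number $s_l$ in (7). Since $\psi_{m+1}(z_{m+1})=0$, the error is at least $\xi_{m+1}=r_m/2\ge\frac12(m+1)^{-k}$.

*The spaces $\ell_\infty^d$.* Fix $\varepsilon\in(0,1)$ and put $\Gamma_0=\{1,\dots,d\}$. When $z_j$ is known, choose $\Gamma_j\subset\Gamma_{j-1}$, excluding the earlier indices $i_l$, on which every unit vector of $\operatorname{span}\{z_1,\dots,z_j\}$ oscillates by at most $\varepsilon$. Then choose $i_j\in\Gamma_j$.

Apply the pigeonhole principle to the values of an Auerbach basis of that span. It shows that the sets need shrink only by a factor depending on $m$ and $\varepsilon$. So, for large $d$, there remains an index $i_{m+2}\in\Gamma_{m+1}\setminus\{i_{m+1}\}$.

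Define $G(x)(i)=(1+x(i)^2)/2$, with the following corrections. At $i_1$, subtract $1/2$. At $i_{j+1}$, for $1\le j\le m$, subtract

$$\tfrac14\big(x(i_{j+1})-x(i_j)\big)\big(x(i_{j+1})-x(i_{a(j)})\big).\tag{16}$$

The second derivative of such a coordinate has the form

$$u_0v_0-\tfrac14\big[(u_0-u_1)(v_0-v_2)+(v_0-v_1)(u_0-u_2)\big].$$

It suffices to test sign vectors with $u_0=v_0=1$. For these the bracket lies in $[0,8]$. Hence $I-G\in\mathcal K(\ell_\infty^d)$.

The fixed point $\xi$ has $\xi(i_j)=1-r_j$ for $j\le m+1$, and all its other coordinates equal $1$. Here $r_1=1$, and $r_{j+1}\in(0,r_j)$ solves

$$2r_{j+1}^2=(r_j-r_{j+1})(r_{a(j)}-r_{j+1}).$$

This equation gives $r_{j+1}\le r_{a(j)}/2$, and then $1/r_{j+1}\le1/r_j+4/r_{a(j)}$. So $r_{m+1}\ge(4m+1)^{-k}$.

It remains to make the answers exactly consistent. For $j<l$, the Hahn–Banach theorem gives a functional $\chi_{jl}$ within $\varepsilon$ of $x\mapsto x(i_l)-x(i_j)$ that vanishes at $z_1,\dots,z_j$. It is chosen as soon as $i_l$ is known. Replace the factors in (16) by these functionals, and divide the whole map by $1+3\varepsilon$.

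The resulting map $\tilde G$ satisfies $I-\tilde G\in\mathcal K(\ell_\infty^d)$. Its answers are consistent for the same reason as in $\ell_1$. By (5), its fixed point is within $O(\sqrt\varepsilon)$ of $\xi$. Applying $\chi_{m+1,m+2}$ shows that the error is at least $(r_{m+1}-O(\sqrt\varepsilon))/(2+\varepsilon)$. Let $\varepsilon\to0$. ∎

**Remark 3.** For a quadratic operator, the divided difference $\int_0^1F'(x+t(y-x))\,dt$ equals $F'((x+y)/2)$. Theorems 3 and 4 therefore also cover the Ostrowski schemes in [1], if each such divided difference is counted as one derivative.

## 7. Examples

Lemma 2 and Theorems 1 and 3 give the following dichotomy.

**Corollary 1.** *Let $E$ be uniformly convex and uniformly smooth. If (H) holds, then $1/(20n)\le e_{1,n}(E)\le2/n$. Otherwise, $e_{1,n}(E)\le Ce^{-cn}$.*

**Example 1.** Let $E=L^p$ with $1<p<\infty$ and $p\ne2$. This space satisfies (C) and (S) [21]. If (H) held, some ultrapower would contain a Euclidean plane that is the range of a norm-one projection.

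That ultrapower is again an $L^p$ space [18], and the range of a contractive projection in an $L^p$ space is isometric to an $L^p$ space [22]. Since $\ell_p^2$ is not Euclidean, (H) fails. Thus one derivative suffices.

The same constants work in every $\ell_p^d$. Indeed, a problem there extends to $\ell_p$ as $x-G(Px)$, where $P$ is the coordinate projection.

**Example 2.** An infinite-dimensional Hilbert space satisfies (H), and it satisfies (C) with $q=2$. So exactly two derivatives are needed. In the notation of (2), the second can be taken at the doubled Newton point $2y_0-x_0$.

**Example 3.** An infinite-dimensional $L^1$ space contains a contractively complemented isometric copy of $\ell_1$, spanned by disjoint indicator functions. For an infinite compact Hausdorff space $K$, disjoint bump functions and evaluations at their peaks do the same for every $\ell_\infty^d$ in $C(K)$. This includes infinite-dimensional $L^\infty$ spaces and the space $C[0,1]$ used in [1].

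In all these spaces $e_{k,n}\asymp n^{-k}$ for fixed $k$. No choice of weights improves this worst-case order of Traub's scheme.

**Example 4.** For $1<p<\infty$, the Sobolev spaces $W^{s,p}$ of integer order are subspaces of $L^p$ spaces, so Theorem 2 applies. The infinite-dimensional Schatten classes $S_p$ satisfy (S), and (C) with $q=\max\{2,p\}$ [23]. They also satisfy (H), as the matrices supported on one row show. They need exactly two derivatives if $1<p\le2$, and a finite number greater than one if $2<p<\infty$.

## 8. Conclusions

For deterministic schemes in every real infinite-dimensional $L^p$ space, we have determined how many derivative evaluations are needed for uniform geometric convergence under Kantorovich's criterion. We have also characterized the uniformly convex and uniformly smooth spaces in which one evaluation is enough. Nothing is assumed about the operator beyond (A), and its derivative may be singular at the solution.

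The results assume exact arithmetic. The constants in Theorem 1 and Theorem 2(ii) come from compactness arguments and are not explicit, and we make no claim about practical efficiency. Randomized schemes, the exact count in $S_p$ for $p>2$, and the generalized continuity conditions of [1] are not settled here.
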